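# SHARP SIGNAL LIMITS FOR CUMULATIVE DIVERGENCE FORWARD SCREENING OF WEAK EFFECTS IN BLOCK GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward screening by cumulative divergence (CD) is known to retain the active covariates when their conditional CD exceeds $n^{-\varpi}$ for a suitable $\varpi<3/10$. We determine how small the CD can be. We assume normal covariates in independent blocks of size $O(\log n)$, a continuous response, sparse effects of squared size $O(\log p/n)$, and $\log^2 n\ll\log p\ll n$. For $n/\log p\ll d\ll n/\log n$, an active covariate that enters within $d$ steps must have conditional CD at least $\{1-o_p(1)\}2n/(\pi^2d^2\log p)$, and an example attains this bound. If $\log p\asymp n^{\vartheta}$, the critical signal exponent for paths of length $o(n/\log n)$ is therefore $1+\vartheta$. In particular, the procedure can retain a covariate against which the CD test itself has only trivial power. The best threshold that guarantees screening in all of these models is $2\log p/(\pi^2n)$. The results rest on a limit theorem showing that spurious selections flatten the spectrum of the CD kernel over a diverging range of frequencies.

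KEY WORDS: Cumulative divergence; forward screening; lower bound; reverse water-filling; sure screening property.

## 1. INTRODUCTION

When the number $p$ of covariates far exceeds the sample size $n$, an analysis often begins with a short list that should contain every active covariate. Fan and Lv (2008) obtained this sure screening property in linear models by ranking marginal correlations. Wang (2009) and Ing and Lai (2011) obtained it by forward selection. Zhu et al. (2011) dispensed with the linear model by using a cumulative form of the inverse regression curve. Jiang and Liu (2014) and Yu, Dong and Zhu (2016) developed stepwise methods based on slicing.

Zhou, Zhu, Xu and Li (2020), henceforth ZZXL, introduced the cumulative divergence (CD) and a forward procedure that repeatedly adds the covariate with the largest conditional CD. Their Assumption A3 bounds the signal below by a multiple of $n^{-\varpi}$. For $\log p=o(n^\vartheta)$, their sure screening theorem requires $2\varpi+\vartheta<3/5$ and working sets of size $o(n^{1/5})$. We ask how far the signal requirement can be lowered.

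Two benchmarks suggest an answer. Neykov, Lin and Liu (2016) showed that $\log p/n$ is the optimal order of the squared signal per covariate in a class of single index models with independent normal covariates. Moreover, even one prespecified CD test needs a CD of order $1/n$. The test is of Cramér–von Mises type, and such tests respond poorly to oscillating alternatives (Durbin and Knott, 1972; Janssen, 2000).

We show that the forward procedure can retain covariates whose CD is far below both benchmarks. The CD gives weight $(\pi j)^{-2}$ to the $j$th frequency of the inverse regression curve. Each spurious covariate absorbs a little of the most heavily weighted directions. After $t\gg n/\log p$ steps, about $t\log p/n$ weights have been cut to a common level, and the statistic is most sensitive near that frequency. Su (2018) located the first spurious selection of sequential regression procedures; our results concern the accumulated effect of many such selections.

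We work with block independent normal covariates, a continuous response and sparse weak effects, as specified in (C1)–(C3) below. This design class is narrower than that of ZZXL. Within it, we make three contributions.

(1) We find the first-order behavior of the procedure over $o(n/\log n)$ steps. This gives a lower bound, with the exact constant, on the CD of any active covariate that enters.

(2) We construct examples attaining the bound. When $\log p\asymp n^\vartheta$, the exponent $\varpi$ can be raised to $1-\vartheta$ uniformly over the class, and to any value below $1+\vartheta$ in particular models. For paths of this length, neither limit can be passed.

(3) We find the model size produced by small fixed cutoffs. We also show that the refitted wild bootstrap cutoff, with at least $\log n$ replicates, does not stop the procedure in this range.

The closest analysis we know is in data compression. Venkataramanan, Sarkar and Tatikonda (2014) proved that greedy approximation of one vector, with fresh Gaussian columns at each step, reduces the squared residual at the optimal exponential rate. Cutting a spectrum to a common level is known in that field as reverse water-filling (Cover and Thomas, 2006, Chapter 10). Here the residual is an operator, the same columns are reused, and the level falls by a power of $n$. On the time scale $n/\log p$ only constants change. To change the exponent, we must control relative errors over a polynomially longer time.

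Section 2 defines the relevant measure of signal. Section 3 states the main theorems, Section 4 gives the examples, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2. THE BAND ENERGY

Let $Y$ have a continuous distribution function $F$, and put $U=F(Y)$, $\psi_0=1$ and $\psi_j(u)=\sqrt2\cos(\pi ju)$ for $j\ge1$. Let $Z$ have mean zero and variance one, and write $\theta_j=E\{Z\psi_j(U)\}$. Parseval's identity for the sine and cosine bases gives

$$\mathrm{CD}(Z\mid Y)=\int_0^1\mathrm{cov}^2\{Z,\mathbf 1(U<u)\}\,du=\sum_{j\ge1}\frac{\theta_j^2}{(\pi j)^2},\qquad \rho^2\stackrel{\rm def}{=}\mathrm{var}\{E(Z\mid Y)\}=\sum_{j\ge1}\theta_j^2.$$

DEFINITION 2.1. *Let $W(x)=\min(x^2,x^{-2})$. The band energy of $Z$ at frequency $b>0$ is*

$$\mathcal E(b)\stackrel{\rm def}{=}\sum_{j\ge1}W(j/b)\,\theta_j^2 .$$

**Theorem 1.** *The band energy satisfies the following.*

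1. *$\mathcal E(1)=\pi^2\mathrm{CD}(Z\mid Y)$, and $\mathcal E(b)\le\min\{\rho^2,\ \pi^2b^2\,\mathrm{CD}(Z\mid Y)\}$ for all $b$.*
2. *If $\theta_j=0$ for $j>J$, then $\max_{1\le b\le J}\mathcal E(b)\ge\rho^2/(1+\log J)$. As $J\to\infty$, there are such coefficients with $\sup_b\mathcal E(b)\sim\rho^2/\log J$.*

By the first assertion, the CD is a multiple of the band energy at the lowest frequency. A curve with the single frequency $j$ has $\mathcal E(j)=\rho^2$, although its CD is only $\rho^2/(\pi j)^2$. The second assertion measures the loss when a curve is spread over many frequencies.

## 3. THE FORWARD SCREENING PATH

We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\ldots,X_p)^\top$. The active set $\mathcal A$ is the smallest set for which $Y$ is independent of $\mathbf x$ given $\mathbf x_{\mathcal A}$. For $k\notin\mathcal F$, let $Z_{k|\mathcal F}$ be $X_k-E(X_k\mid\mathbf x_{\mathcal F})$ scaled to variance one. Denote its CD by $\omega_{k|\mathcal F}$ and its band energy by $\mathcal E_{k|\mathcal F}$.

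For normal covariates, the statistic of ZZXL is

$$\widehat\omega_{k|\mathcal F}=n^{-2}\sum_{l=1}^n\Big\{\sum_{i=1}^n\mathbf 1(Y_i<Y_l)\,e_i\Big\}^2\Big/\sum_{i=1}^ne_i^2,$$

where the $e_i$ are the least squares residuals of $X_k$ on $\mathbf x_{\mathcal F}$ and an intercept. Set $\mathcal F_0=\varnothing$. Obtain $\mathcal F_{t+1}$ by adding the maximizer of $\widehat\omega_{k|\mathcal F_t}$, with ties broken by index.

Write $L=\log p$. The model may depend on $n$, subject to the following conditions.

(C1) The response has a continuous distribution. The vector $\mathbf x$ is centered normal with a nonsingular block diagonal covariance matrix, whose blocks have size $O(\log n)$.

Let $\mathcal B(k)$ be the block containing $k$, and let $\mathcal R$ be the union of the blocks that meet $\mathcal A$.

(C2) $\log^2n=o(L)$ and $(|\mathcal R|+1)L=o(n)$.

(C3) The variables $m_{k|\mathcal F}=E(Z_{k|\mathcal F}\mid Y,\mathbf x_{\mathcal F\cup\mathcal B(k)^c})$ satisfy $E(m_{k|\mathcal F}^2)\le C_0L/n$ for a constant $C_0$, all $\mathcal F$ and all $k\in\mathcal R\setminus\mathcal F$.

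Condition (C1) places no eigenvalue bound within a block. Condition (C3) restricts the effects to the order of the information limit in Theorem 5(3), without restricting their shape. It holds if each block has conditional mutual information $O(L/n)$ with $Y$ given the other blocks, because a law with mean $m$ has Kullback–Leibler divergence at least $m^2/2$ from $N(0,1)$.

Define $b_t\ge1$ and $\omega_t^*$ by

$$T(b)\stackrel{\rm def}{=}\sum_{1\le j\le b}\log(b/j),\qquad T(b_t)=\frac{tL}{n},\qquad \omega_t^*\stackrel{\rm def}{=}\frac{2L}{n\pi^2b_t^2}.$$

The function $T$ is increasing, $T(1)=0$, and $T(b)\sim b$ as $b\to\infty$. Hence

$$\omega_t^*\sim\frac{2L}{\pi^2n}\quad\text{if }t\ll n/L,\qquad\omega_t^*\sim\frac{2n}{\pi^2t^2L}\quad\text{if }t\gg n/L.\tag{3.1}$$

**Theorem 2.** *Assume (C1)–(C3) and $d=o(n/\log n)$. Uniformly over $0\le t\le d$,*

$$\max_{k\notin\mathcal R\cup\mathcal F_t}\widehat\omega_{k|\mathcal F_t}\big/\omega_t^*=1+o_p(1).\tag{3.2}$$

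*Uniformly over these $t$ and over $k\in\mathcal R\setminus\mathcal F_t$,*

$$\widehat\omega_{k|\mathcal F_t}\big/\omega_t^*=\frac n{2L}\,\mathcal E_{k|\mathcal F_t}(b_t)+o_p(1).\tag{3.3}$$

Thus the procedure compares the band energy at the increasing frequency $b_t$ with the fixed level $2L/n$. This yields the lower bound and the screening boundary.

**Theorem 3.** *Assume (C1)–(C3) and $|\mathcal R|\le d=o(n/\log n)$. Fix $\epsilon\in(0,1)$. The following hold with probability tending to one.*

1. *Whenever $k\in\mathcal R$ is added to $\mathcal F_t$ with $t<d$,*

$$\mathcal E_{k|\mathcal F_t}(b_t)>(1-\epsilon)2L/n\quad\text{and}\quad\omega_{k|\mathcal F_t}>(1-\epsilon)\omega_t^*\ge(1-\epsilon)\omega_d^*.$$

2. *We have $\mathcal A\subseteq\mathcal F_d$ if, for some $b\in[1,b_d]$,*

$$\min_{\mathcal F:\,\mathcal A\not\subseteq\mathcal F}\ \max_{k\in\mathcal A\setminus\mathcal F}\mathcal E_{k|\mathcal F}(b)\ge(1+\epsilon)2L/n.\tag{3.4}$$

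3. *Suppose the covariates are independent, and put $\mathcal E_k^*=\max_{1\le b\le b_d}\mathcal E_{k|\varnothing}(b)$. Then $\mathcal F_d$ contains every active $k$ with $\mathcal E_k^*\ge(1+\epsilon)2L/n$, and no active $k$ with $\mathcal E_k^*\le(1-\epsilon)2L/n$.*

At $b=1$, condition (3.4) is Assumption A3 of ZZXL with lower bound $(1+\epsilon)2L/(\pi^2n)$. Larger values of $b$ admit much smaller CDs.

The algorithm of ZZXL stops when the largest statistic fails to exceed a cutoff $\nu$. They describe $\nu$ both as an asymptotic null quantile and as a wild bootstrap quantile. In the bootstrap, the residuals of the maximizing covariate receive independent random signs. We take the regression on $\mathbf x_{\mathcal F}$ to be refitted in each replicate.

**Theorem 4.** *Assume (C1)–(C3).*

1. *If $\nu$ is deterministic and $\log^2n/(nL)\ll\nu\ll L/n$, the number of retained covariates is $\{1+o_p(1)\}\,\pi^{-1}\{2n/(\nu L)\}^{1/2}$.*
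2. *Let the cutoff at each step be the $(1-\alpha)$ quantile of $B\ge\log n$ refitted bootstrap statistics, with $\alpha\in(0,1)$ fixed. For every $d=o(n/\log n)$, the probability of stopping within $d$ steps tends to zero.*

A null quantile $\nu=q/n$ therefore retains about $(n/\pi)\{2/(qL)\}^{1/2}$ covariates, even if none is active. With the refitted bootstrap, the algorithm runs through the whole range covered by Theorem 3.

## 4. EXAMPLES

### 4.1. Attaining the Bounds

Let $m=m_n$ be a nonzero continuous function on $[0,1]$ with $\int m=0$ and $\|m\|_\infty\to0$. Put $\kappa=\|m\|_\infty^{1/2}$ and $\chi(x)=\tanh(\kappa x)/E\{X\tanh(\kappa X)\}$, where $X\sim N(0,1)$. Then $E\{X\chi(X)\}=1$, $E\{\chi^2(X)\}\to1$ and $\|m\|_\infty\|\chi\|_\infty\to0$.

Under the law $\mathrm{pr}_k$, let $\mathbf x\sim N(\mathbf 0,\mathbf I_p)$ and let $Y$ have conditional density

$$1+m(y)\chi(X_k),\qquad 0\le y\le1.\tag{4.1}$$

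Here $\mathcal A=\{k\}$, the response is uniform, and $m_{k|\mathcal F}=E(X_k\mid Y)=m(Y)$.

**Theorem 5.** *Assume $\log^2n\ll L\ll n$ and fix $\epsilon\in(0,1)$. The following hold in model (4.1).*

1. *Let $n/L\ll d\ll n/\log n$, and let $m=\rho\psi_j$ with $j=\lfloor b_d\rfloor$ and $\rho^2=(1+\epsilon)2L/n$. Then $\omega_{k|\varnothing}\sim(1+\epsilon)\omega_d^*$ and $\mathrm{pr}_k(k\in\mathcal F_d)\to1$.*
2. *If in addition $d\gg n/L^{1/2}$, then $\omega_{k|\varnothing}=o(1/n)$, and $n\widehat\omega_{k|\varnothing}$ has the same limit law as the statistic of an inactive covariate.*
3. *If instead $\int m^2\le(1-\epsilon)2L/n$, every rule returning a set $\widehat{\mathcal A}$ of at most $n$ indices satisfies $p^{-1}\sum_k\mathrm{pr}_k(k\in\widehat{\mathcal A})\to0$, even when $m$ is known.*

The first assertion shows that Theorem 3(1) is sharp. Under the second, the marginal CD rank of the active covariate, divided by $p$, is asymptotically uniform. Forward screening nevertheless places it among the first $o(n/\log n)$ covariates.

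The third assertion is a standard likelihood ratio bound. With $m$ proportional to $\psi_1$, it shows that no method can lower the uniform threshold $2L/(\pi^2n)$. It also shows that forward screening attains the information limit $\rho^2=2L/n$ at every single frequency $j\le b_d$, without knowing $j$.

### 4.2. Exponents and Efficiency

Suppose that (C1)–(C3) hold with independent covariates, that $L\asymp n^\vartheta$ with $0<\vartheta<1$, and that an active covariate has CD of order $n^{-\varpi}$. Theorems 3 and 5 give the following classification, with probability tending to one.

| Signal exponent | Outcome |
|---|---|
| $\varpi=1-\vartheta$ | The covariate enters within $\lvert\mathcal A\rvert$ steps if its CD is at least $(1+\epsilon)2L/(\pi^2n)$. |
| $1-\vartheta<\varpi<1+\vartheta$ | Entry needs at least order $n^{(1+\varpi-\vartheta)/2}$ steps. This order suffices in some models, while in others every method fails. |
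| $\varpi\ge1+\vartheta$ | The covariate does not enter within $o(n/\log n)$ steps. |

Next consider curves $m$ in (4.1) with frequencies at most a fixed $J$. To retain all of them within $o(n/L)$ steps, the procedure needs $\rho^2$ to be $J^2$ times the information limit. By Theorems 1(2) and 3(3), running it until $b_d\ge J$ reduces this factor to one that is asymptotic to $\log J$ as $J\to\infty$. No longer path of length $o(n/\log n)$ reduces it further.

## 5. CONCLUDING REMARKS

Under (C1)–(C3), the band energy decides what CD forward screening retains. A lower bound on the CD describes only the first $o(n/\log p)$ steps.

We do not cover covariance matrices outside (C1), or paths of length comparable to $n/\log n$ or longer. We also do not cover strong effects. In particular, the lower bound is not proved for a covariate with $\rho^2\gg\log p/n$ whose CD is small only because its curve oscillates very fast. All the results are asymptotic, and they do not predict the stopping times in the simulations of ZZXL, where $\log p$ is about 8.

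## APPENDIX: LEMMAS AND PROOFS OF THEOREMS

### Appendix A: Some Lemmas

Assume (C1)–(C3) and $1\le d=o(n/\log n)$. An event holds *with high probability* (whp) if, for any prescribed $q$, its constants can be chosen so that it fails with probability $O(n^{-q})$. We intersect polynomially many such events without comment. All error terms are uniform in $t\le d$ and $k$. Since $T'(b)=\lfloor b\rfloor/b\in[1/2,1]$ almost everywhere,

$$b_d\log n=o(L).\tag{A.1}$$

Put $\widehat U_i=\{\mathrm{rank}(Y_i)-1/2\}/n$. The vectors $\boldsymbol\phi_j=n^{-1/2}\{\psi_j(\widehat U_i)\}_{i\le n}$, $0\le j<n$, form an orthonormal basis. Define

$$\mathbf K=\sum_{j=1}^{n-1}\lambda_j\boldsymbol\phi_j\boldsymbol\phi_j^\top,\qquad\lambda_j=\Big\{2n\sin\frac{\pi j}{2n}\Big\}^{-2}.$$

For $j\ge1$, the $l$th partial sum of $\boldsymbol\phi_j$ in rank order is $(2n)^{-1/2}\sin(\pi jl/n)/\sin\{\pi j/(2n)\}$. These sequences are orthogonal, so $\widehat\omega_{k|\mathcal F}=\mathbf e^\top\mathbf K\mathbf e/\|\mathbf e\|^2$. Elementary bounds on the sine and comparison with an integral give, for $c>0$,

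$$0\le\lambda_j-(\pi j)^{-2}\le n^{-2},\qquad\lambda_j\le(2j)^{-2},\qquad\sum_j(\lambda_j\wedge c)\le c^{1/2}.\tag{A.2}$$

Let $\boldsymbol\Pi_t$ project onto the orthogonal complement of $\mathbf 1$ and the columns in $\mathcal F_t$. Put $\mathbf K_t=\boldsymbol\Pi_t\mathbf K\boldsymbol\Pi_t$ and $\mu_t=\|\mathbf K_t\|$. Write $\mathbf z_{k|\mathcal F}$ and $\mathbf m_{k|\mathcal F}$ for the sample vectors of $Z_{k|\mathcal F}$ and $m_{k|\mathcal F}$. Then

$$\widehat\omega_{k|\mathcal F_t}=\mathbf u_{k,t}^\top\mathbf K_t\mathbf u_{k,t},\qquad\mathbf u_{k,t}=\boldsymbol\Pi_t\mathbf z_{k|\mathcal F_t}/\|\boldsymbol\Pi_t\mathbf z_{k|\mathcal F_t}\|.$$

Let $\mathcal D$ be the $\sigma$-field of the responses and the columns in $\mathcal R$. The other columns are independent of $\mathcal D$, and every $\mathbf m_{k|\mathcal F}$ is $\mathcal D$-measurable.

We handle the reuse of columns by a *deletion argument*. The vectors $\mathbf z_{k|\mathcal F}$ and $\mathbf m_{k|\mathcal F}$ depend on $\mathcal F$ only through $\mathcal S=\mathcal F\cap\mathcal B(k)$. There are at most $pn^C$ pairs $(k,\mathcal S)$, and at most $n^C$ of them have $k\in\mathcal R$.

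For a fixed pair, let $\mathcal G$ be generated by the responses and the columns outside $\mathcal B(k)\setminus\mathcal S$. On the event $\mathcal F_t\cap\mathcal B(k)=\mathcal S$, the first $t$ steps are unchanged by deleting the columns in $\mathcal B(k)\setminus\mathcal S$. In a union bound over pairs, we may therefore treat $\boldsymbol\Pi_t$ as $\mathcal G$-measurable. If $k\notin\mathcal R$, then $\mathcal D\subseteq\mathcal G$, and $\mathbf z_{k|\mathcal S}$ is standard normal and independent of $\mathcal G$.

**Lemma 1.** *Let $\mathbf G\succeq0$ be a function of the responses and $\boldsymbol\Pi_t$. Whp, $\|\mathbf m_{k|\mathcal S}\|^2\le CL$ for all pairs, and the following hold for all $k\notin\mathcal F_t$, with $\mathbf z=\mathbf z_{k|\mathcal F_t}$ and $\mathbf m=\mathbf m_{k|\mathcal F_t}$.*

(a) *If $k\notin\mathcal R$, then $\|\mathbf G^{1/2}\mathbf z\|\le(\mathrm{tr}\,\mathbf G)^{1/2}+\{2\|\mathbf G\|(L+C\log n)\}^{1/2}$.*

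(b) *If $k\in\mathcal R$, then $\|\mathbf G^{1/2}(\mathbf z-\mathbf m)\|^2\le C\log n\,(\mathrm{tr}\,\mathbf G+\|\mathbf G\|\log n)$.*

(c) *$\|\boldsymbol\Pi_t\mathbf z\|^2=n\{1+o(1)\}$ and $\mathbf u_{k,t}^\top\mathbf G\mathbf u_{k,t}\le C(\log n\ \mathrm{tr}\,\mathbf G+L\|\mathbf G\|)/n$.*

PROOF: Suppose $E\exp(\mathbf a^\top\boldsymbol\xi)\le\exp(s^2\|\mathbf a\|^2/2)$ for all $\mathbf a$. The inequality of Hsu, Kakade and Zhang (2012) implies that, for fixed $\mathbf G$ and with probability at least $1-e^{-x}$,

$$\|\mathbf G^{1/2}\boldsymbol\xi\|\le s\{(\mathrm{tr}\,\mathbf G)^{1/2}+(2\|\mathbf G\|x)^{1/2}\}.$$

Taking $s=1$ and $x=L+C\log n$ in the deletion argument proves (a).

Fix a pair with $k\in\mathcal R$. Since $E\exp(z_i^2/4)=\sqrt2$, Markov's inequality gives $E\{\exp(z_i^2/4)\mid\mathcal G\}\le n^C$ for all $i$, whp. Jensen's inequality then gives $E[\exp\{z_i^2/(4C\log n)\}\mid\mathcal G]\le e$. Hence $m_i^2=O(\log n)$, and given $\mathcal G$ the $z_i-m_i$ are independent, centered and sub-Gaussian with $s^2=O(\log n)$. Taking $x=C\log n$ proves (b).

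Bernstein's inequality for the variables $m_i^2\wedge C\log n$, together with (C3), gives $\|\mathbf m\|^2\le2C_0L+C\log^2n\le CL$.

Finally, chi-square tails give $\|\mathbf z\|^2=n+O\{(nL)^{1/2}\}$ for all pairs. Parts (a) and (b), applied to $\mathbf I-\boldsymbol\Pi_t$, give $\|(\mathbf I-\boldsymbol\Pi_t)\mathbf z\|^2\le C(d\log n+L)=o(n)$. Applying them to $\boldsymbol\Pi_t\mathbf G\boldsymbol\Pi_t$ completes (c). □

The next lemma adapts the Brunn–Minkowski argument of Arias-de-Reyna, Ball and Villa (1998). Its bound does not depend on how rare the conditioning event is.

**Lemma 2.** *Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^N$, $N\ge3$. Let $\mathbf Q$ be singular with $0\preceq\mathbf Q\preceq\mathbf I$. For $\|\mathbf v\|\le1$ and $r,x\in(0,1]$,*

$$\mathrm{pr}\big(|\mathbf v^\top\mathbf Q\mathbf u|\ge x\ \big|\ \mathbf u^\top\mathbf Q\mathbf u\le r\big)\le3N^{1/2}\exp\{-(N-1)x^2/4\}.$$

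PROOF: Project $\mathbf u$ onto the hyperplane orthogonal to a null vector of $\mathbf Q$. Both forms depend only on the projection $\mathbf y$. Its conditional density is proportional to $\varrho(\mathbf y)=(1-\|\mathbf y\|^2)^{-1/2}\ge1$ on the $(N-1)$-dimensional convex body

$$\mathcal C=\{\mathbf y:\|\mathbf y\|\le1,\ \mathbf y^\top\mathbf Q\mathbf y\le r\}.$$

Let $P$ be the uniform law on $\mathcal C$, and put $S=\{\mathbf y\in\mathcal C:\mathbf v^\top\mathbf Q\mathbf y\ge x\}$. The midpoint $\mathbf s$ of two points of $S$ satisfies $x^2\le\mathbf s^\top\mathbf Q\mathbf s\le\|\mathbf s\|^2$. The parallelogram identity and the bound $r-x^2\le r(1-x^2)$ now give

$$(S-S)/2\subseteq(1-x^2)^{1/2}\mathcal C.$$

By the Brunn–Minkowski inequality, $\mathrm{vol}(S)\le\mathrm{vol}\{(S-S)/2\}$. Therefore $P_x=P(S\cup-S)\le2\exp\{-(N-1)x^2/2\}$.

For $z\ge1$, we have $\varrho\le z$ on $(1-z^{-2})^{1/2}\mathcal C$, so $P(\varrho>z)\le N/z^2$. The conditional probability is thus at most $\int_0^\infty\min(P_x,N/z^2)\,dz=2(NP_x)^{1/2}$. □

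It follows that the best spurious covariate acts as a leading eigenvector of $\mathbf K_t$ in any prespecified direction.

**Lemma 3.** *Let $k$ maximize $\widehat\omega_{k|\mathcal F_t}$ over $k\notin\mathcal R\cup\mathcal F_t$. Let $\mathbf v$ be a function of $\mathcal D$ and $\boldsymbol\Pi_t$. Whp,*

$$\widehat\omega_{k|\mathcal F_t}\ge\{2-o(1)\}\mu_tL/n,\qquad|\mathbf v^\top(\mu_t-\mathbf K_t)\mathbf u_{k,t}|\le C\mu_t\|\mathbf v\|(\log n/n)^{1/2}.$$

PROOF: For $|\mathcal F|\le d$, let $\mathbf u$ be uniform on the unit sphere of the residual space of $\mathcal F$. The compression of $\mathbf K$ to that space is not scalar: its largest eigenvalue $\mu$ is at least $\lambda_{d+1}$, and its smallest is at most $\lambda_{n-1-d}$. We may therefore define $s_{\mathcal F}$ by $\mathrm{pr}(\mathbf u^\top\mathbf K\mathbf u\ge s_{\mathcal F})=n^4/p$.

At least $p/n$ blocks avoid $\mathcal R\cup\mathcal F$. Take one column from each. Given $\mathcal D$ and the columns in $\mathcal F$, their unit residuals are independent and uniform. The probability that none reaches $s_{\mathcal F}$ is at most $e^{-n^3}$. There are at most $(p+1)^d\le e^{n^2}$ sets $\mathcal F$, so whp the maximizer reaches $s_{\mathcal F_t}$.

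Write $\mathbf u=\mathbf g/\|\mathbf g\|$, where $\mathbf g$ is standard normal with first coordinate along a leading eigenvector. For fixed $\epsilon\in(0,1)$ and $x=(2-\epsilon)L/n$,

$$\mathrm{pr}(\mathbf u^\top\mathbf K\mathbf u\ge\mu x)\ge\mathrm{pr}\Big(\sum_{i\ge2}g_i^2\le n\Big)\,\mathrm{pr}\Big(g_1^2\ge\frac{nx}{1-x}\Big)\ge p^{-1+\epsilon/2+o(1)}>\frac{n^4}p.$$

Hence $s_{\mathcal F}\ge\mu x$, which proves the first bound.

For the second, use the deletion argument and Lemma 2 on the residual space, with $\mathbf Q=\mathbf I-\mathbf K_t/\mu_t$ and $r=1-s_{\mathcal F_t}/\mu_t$. The probability that some pair reaches $s_{\mathcal F_t}$ and has $|\mathbf v^\top\mathbf Q\mathbf u|>x\|\mathbf v\|$ is at most

$$pn^C\cdot(n^4/p)\cdot3n^{1/2}e^{-nx^2/8}.$$

Take $x$ to be a large multiple of $(\log n/n)^{1/2}$. □

**Lemma 4.** *Uniformly over pairs with $k\in\mathcal R$ and over $1\le b\le b_d$,*

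$$\sum_{j=1}^{n-1}W(j/b)(\boldsymbol\phi_j^\top\mathbf m_{k|\mathcal S})^2=n\mathcal E_{k|\mathcal S}(b)+o_p(L).$$

PROOF: Write $\mathbf m=\mathbf m_{k|\mathcal S}$ and fix $\epsilon>0$. The function $W$ is even, continuous and vanishes at infinity. Choose an even $g\in C_c^\infty(\mathbb R)$ such that $\hat g(x)=\int g(y)\cos(\pi xy)\,dy$ is uniformly within $\epsilon$ of $W$. Poisson summation gives

$$\Gamma(u,u')\stackrel{\rm def}{=}\sum_{j\ge0}\hat g(j/b)\psi_j(u)\psi_j(u')=b\sum_{l\in\mathbb Z}\sum_\pm g\{b(u\pm u'+2l)\}.$$

The matrix $\{n^{-1}\Gamma(\widehat U_i,\widehat U_{i'})\}$ has eigenvectors $\boldsymbol\phi_j$ and eigenvalues $\sum_l\hat g\{(j+2ln)/b\}=\hat g(j/b)+O(b^2/n^2)$. Its quadratic form at $\mathbf m$ is therefore within $\{\epsilon+o(1)\}\|\mathbf m\|^2$ of the sum in the lemma.

We next replace $\widehat U_i$ by $U_i$. By Bernstein's inequality on a grid, whp every interval $I\subseteq[0,1]$ contains $n|I|+O\{(n|I|\log n)^{1/2}+\log n\}$ of the $U_i$. Let $y=U_i\pm U_{i'}+2l$, and let $\hat y$ be its rank version. Then

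$$|U_i-U_{i'}|\le|y|,\qquad|y-\hat y|\le C\{(|y|\log n/n)^{1/2}+\log n/n\}.$$

If $by$ or $b\hat y$ lies in the support of $g$, then $|y|=O(1/b)$ and $b|y-\hat y|=o(1)$, by (A.1). The replacement thus changes $O(n/b)$ entries in each row, each by $o(b/n)$. The change has operator norm $o(1)$.

The new quadratic form is $n\sum_{j\ge0}\hat g(j/b)\tilde\theta_j^2$, where $\tilde\theta_j=n^{-1}\sum_im_i\psi_j(U_i)$ has mean $\theta_j$. Truncating $m_i$ at $C(\log n)^{1/2}$ changes this mean by at most $n^{-2}$, because $E\exp(m_i^2/4)\le\sqrt2$. Bernstein's inequality and (C3) give $|\tilde\theta_j-\theta_j|\le C(L\log n)^{1/2}/n$ for all $j\le n^3$, whp. For larger $j$, use $\tilde\theta_j^2+\theta_j^2\le CL/n$. Since $|\hat g(x)|\le C/(1+x^2)$,

$$n\sum_j|\hat g(j/b)|(\tilde\theta_j-\theta_j)^2\le CL(b\log n/n+b^2/n^3)=o(L).$$

By the Cauchy–Schwarz inequality and $n\sum_j\theta_j^2\le C_0L$, the form is within $\epsilon C_0L+o(L)$ of $n\mathcal E_{k|\mathcal S}(b)$. Let $\epsilon\downarrow0$. □

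### Appendix B: Proof of Theorems

PROOF OF THEOREM 1: The first assertion follows from $W(j)=j^{-2}$ and $W(x)\le\min(1,x^{-2})$.

For the second, $\int_0^\infty W(x)\,dx/x=1$ implies $\rho^2=\int_0^\infty\mathcal E(b)\,db/b$. The ranges $b<1$ and $b>J$ contribute $\mathcal E(1)/2$ and $\mathcal E(J)/2$, which proves the inequality.

Now take $\theta_j^2=c/j$ for $j_0=\lceil\log J\rceil\le j\le J$, and zero otherwise. The function $x\mapsto W(x/b)/x$ is unimodal, has integral one, and is at most $1/j_0$ on $[j_0,\infty)$. Hence $\mathcal E(b)\le c(1+1/j_0)$, whereas $\rho^2\sim c\log J$. □

Theorem 2 rests on two propositions. Regard $\mathbf K$ and $\mathbf M_t=\mathbf K^{1/2}\boldsymbol\Pi_t\mathbf K^{1/2}$ as operators on $\mathbf 1^\perp$. The operators $\mathbf M_t$ and $\mathbf K_t$ have the same nonzero eigenvalues. If $\mathbf u_t$ is the unit residual of the covariate added to $\mathcal F_t$, then

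$$\mathbf M_0=\mathbf K,\qquad\mathbf M_{t+1}=\mathbf M_t-\mathbf K^{1/2}\mathbf u_t\mathbf u_t^\top\mathbf K^{1/2}.\tag{B.1}$$

Let $\mathbf K\wedge\mu=\sum_j(\lambda_j\wedge\mu)\boldsymbol\phi_j\boldsymbol\phi_j^\top$, and put $\underline\mu=(2\pi b_d)^{-2}$.

PROPOSITION 1. *There is a sequence $\eta_n\to0$ with the following property. For any $\mathcal D$-measurable $\mathbf v\perp\mathbf 1$, whp, every $t\le d$ with $\mu_t\ge\underline\mu$ satisfies*

$$\|\mathbf K^{1/2}\boldsymbol\Pi_t\mathbf v-(\mathbf K\wedge\mu_t)\mathbf K^{-1/2}\mathbf v\|\le\eta_n\mu_t^{1/2}\|\mathbf v\|.$$

PROOF: *Step 1: a bounded transform.* Fix one of the $O(\log n)$ powers of two $c\in[\underline\mu/2,1]$. Put

$$f(x)=\frac x{x+c},\quad\mathbf H_t=f(\mathbf M_t),\quad h_t=f(\mu_t),\quad\mathbf R_t=(\mathbf M_t+c)^{-1},\quad\mathbf S_t=\mathbf K^{1/2}\boldsymbol\Pi_t.$$

Note that $\mathbf M_t=\mathbf S_t\mathbf S_t^\top$ and $\mathbf K_t=\mathbf S_t^\top\mathbf S_t$. The Sherman–Morrison formula turns (B.1) into

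$$\mathbf H_{t+1}=\mathbf H_t-\mathbf w_t\mathbf w_t^\top,\qquad\mathbf w_t=\Big(\frac c{1-\gamma_t}\Big)^{1/2}\mathbf R_t\mathbf S_t\mathbf u_t,\qquad\gamma_t=\mathbf u_t^\top f(\mathbf K_t)\mathbf u_t.$$

By (A.2), $\mathrm{tr}f(\mathbf K_t)\le c^{-1/2}\le Cb_d$. Lemma 1(c) and (A.1) give $\gamma_t\le CL/n$. Hence $\|\mathbf w_t\|^2\le\gamma_t/(1-\gamma_t)\le CL/n$.

Let $\mathbf a\ne\mathbf 0$ be a $\mathcal D$-measurable vector in $\mathbf 1^\perp$, and put $\sigma^2=\mathbf a^\top\mathbf K\mathbf a/c$. Telescoping gives

$$\sum_{t<d}(\mathbf w_t^\top\mathbf a)^2\le\mathbf a^\top\mathbf H_0\mathbf a\le\sigma^2.\tag{B.2}$$

Since $h_t-\mathbf H_t=c(\mu_t+c)^{-1}\mathbf R_t(\mu_t-\mathbf M_t)$ and $\mathbf M_t\mathbf S_t=\mathbf S_t\mathbf K_t$,

$$\mathbf w_t^\top(h_t-\mathbf H_t)\mathbf a=\Big(\frac c{1-\gamma_t}\Big)^{1/2}\frac c{\mu_t+c}\,(\mathbf S_t^\top\mathbf R_t^2\mathbf a)^\top(\mu_t-\mathbf K_t)\mathbf u_t.$$

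Also $\|\mathbf S_t^\top\mathbf R_t^2\mathbf a\|^2\le c^{-4}\mathbf a^\top\mathbf M_t\mathbf a\le c^{-3}\sigma^2$. By Lemma 3, every step that selects outside $\mathcal R$ therefore satisfies

$$|\mathbf w_t^\top(h_t-\mathbf H_t)\mathbf a|\le C\sigma(\log n/n)^{1/2}.\tag{B.3}$$

*Step 2: approximate eigenvectors are preserved.* Put

$$\ell=\mathbf a^\top\mathbf H_0\mathbf a/\|\mathbf a\|^2,\qquad\ell_t=\ell\wedge h_t,\qquad\Delta_t=\|(\mathbf H_t-\ell_t)\mathbf a\|.$$

We have $\mathbf a^\top\mathbf H_{t+1}\mathbf a/\|\mathbf a\|^2\le\ell_{t+1}\le\ell_t$. Moving a scalar toward the Rayleigh quotient reduces the residual norm, so $\Delta_{t+1}\le\|(\mathbf H_{t+1}-\ell_t)\mathbf a\|$. Expanding the square gives

$$\Delta_{t+1}^2\le\Delta_t^2-2(h_t-\ell_t)(\mathbf w_t^\top\mathbf a)^2+2(\mathbf w_t^\top\mathbf a)\,\mathbf w_t^\top(h_t-\mathbf H_t)\mathbf a+\|\mathbf w_t\|^2(\mathbf w_t^\top\mathbf a)^2.$$

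The second term is nonpositive. Sum the absolute values of the last two terms over the steps that select outside $\mathcal R$. By (B.2), (B.3) and the Cauchy–Schwarz inequality, the total is at most $C\sigma^2\{(d\log n/n)^{1/2}+L/n\}$.

At the other steps, use $\Delta_{t+1}\le\Delta_t+\|\mathbf w_t\||\mathbf w_t^\top\mathbf a|$. By (B.2), these increments total at most $C\sigma(|\mathcal R|L/n)^{1/2}$.

The two kinds of increments combine by induction, because $\{(x+y)^2+z\}^{1/2}\le(x^2+z)^{1/2}+y$ for $x,y,z\ge0$. For all $t\le d$, we obtain

$$\Delta_t\le\Delta_0+C\delta_n\sigma,\qquad\delta_n=\Big(\frac{d\log n}n\Big)^{1/4}+\Big\{\frac{(|\mathcal R|+1)L}n\Big\}^{1/2}\to0.\tag{B.4}$$

*Step 3: decomposition into bands.* Let $N=\lceil1/\delta_n\rceil$. Write $\mathbf K^{-1/2}\mathbf v=\sum_{i=1}^N\mathbf a_i$, where $\mathbf a_i$ lies in the spectral subspace of $\mathbf H_0^{1/2}$ for the interval $((i-1)/N,i/N]$. The corresponding $\sigma_i$ satisfy $\sum_i\sigma_i^2=\|\mathbf v\|^2/c$.

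Apply Step 2 to each nonzero $\mathbf a_i$. An eigenvalue $x$ of $\mathbf H_0$ in its band satisfies $|x-\ell|\le(x^{1/2}+\ell^{1/2})/N$. Hence $\Delta_0\le2\sigma_i/N$.

Given $t$, choose $c$ with $c\le\mu_t\le2c$. Then $f^{-1}$ is $9c$-Lipschitz on $[0,h_t]$, and the spectral theorem gives

$$\|\{\mathbf M_t-f^{-1}(\ell_t)\}\mathbf a_i\|\le9c\Delta_t,\qquad\|\{\mathbf K\wedge\mu_t-f^{-1}(\ell_t)\}\mathbf a_i\|\le9c\Delta_0.$$

Together with (B.4), this yields

$$\|(\mathbf M_t-\mathbf K\wedge\mu_t)\mathbf K^{-1/2}\mathbf v\|\le Cc\,\delta_n\sum_i\sigma_i\le C\delta_n(Nc)^{1/2}\|\mathbf v\|\le C(\delta_n\mu_t)^{1/2}\|\mathbf v\|.$$

Since $\mathbf M_t\mathbf K^{-1/2}\mathbf v=\mathbf K^{1/2}\boldsymbol\Pi_t\mathbf v$, the claim holds with $\eta_n=C\delta_n^{1/2}$. □

PROPOSITION 2. *Whp, for all $t\le d$,*

$$\mu_t=\frac{1+o(1)}{(\pi b_t)^2},\qquad\max_{k\notin\mathcal R\cup\mathcal F_t}\widehat\omega_{k|\mathcal F_t}=\{2+o(1)\}\frac{\mu_tL}n.$$

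PROOF: Let $t_*$ be the largest $t\le d$ with $\mu_t\ge\underline\mu$, and consider $t\le t_*$. Since $\boldsymbol\phi_j^\top\mathbf M_t\boldsymbol\phi_j\le\lambda_j\wedge\mu_t$, (A.1) and (A.2) give

$$\mathrm{tr}\,\mathbf K_t\le\mu_t^{1/2}=o(\mu_tL/\log n).\tag{B.5}$$

Lemmas 1 and 3 now prove the second claim for these $t$. Lemma 1(c) also gives $\mathbf u_t^\top\mathbf K\mathbf u_t\le C\mu_tL/n$ at steps that select from $\mathcal R$.

Proposition 1 with $\mathbf v=\boldsymbol\phi_j$ shows that

$$|\boldsymbol\phi_j^\top\mathbf M_t\boldsymbol\phi_j-\lambda_j\wedge\mu_t|\le\eta_n(\lambda_j\mu_t)^{1/2}.$$

The relative error is at most $\eta_n^{1/2}$ when $\eta_n\le\lambda_j/\mu_t\le1/\eta_n$. By (A.2), the remaining $j$ contribute at most $2(\eta_n\mu_t)^{1/2}$ to $\sum_j\lambda_j\wedge\mu_t$. Consequently,

$$\mathrm{tr}\,\mathbf M_t=\sum_{j\ge1}\{(\pi j)^{-2}\wedge\mu_t\}+o(\mu_t^{1/2}).\tag{B.6}$$

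For $b\ge1$, put $D(b)=\pi^{-2}\sum_{j\ge1}(j\vee b)^{-2}$. Then $D(1)=1/6$ and $D(b)\asymp1/b$. Almost everywhere,

$$-D'(b)=\frac{2\lfloor b\rfloor}{\pi^2b^3}=\frac{2T'(b)}{\pi^2b^2}\asymp\frac{D(b)}b.\tag{B.7}$$

Define $\beta_t$ by $D(\beta_t)=\mathrm{tr}\,\mathbf M_t$. As $\mathrm{tr}\,\mathbf K=(1-n^{-2})/6$, this is possible and $\beta_0=1+o(1)$. Equations (B.6) and (B.7), with $\mu_t\le\pi^{-2}+n^{-2}$, give $\mu_t=\{1+o(1)\}(\pi\beta_t)^{-2}$.

Each step lowers the trace by $\mathbf u_t^\top\mathbf K\mathbf u_t$, which is a fraction $O(L/n)$ of it. Thus $\beta_{t+1}/\beta_t=1+o(1)$, and (B.7) gives

$$T(\beta_{t+1})-T(\beta_t)=\{1+o(1)\}\,\mathbf u_t^\top\mathbf K\mathbf u_t/(2\mu_t).$$

This equals $\{1+o(1)\}L/n$, except at no more than $|\mathcal R|$ steps, where it is $O(L/n)$. Summation gives $T(\beta_t)=\{1+o(1)\}T(b_t)+o(1)$. Since $1/2\le T'\le1$, we conclude that $\beta_t/b_t=1+o(1)$.

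In particular, $\mu_{t_*}\ge\{4-o(1)\}\underline\mu$. If $t_*<d$, then (B.1) gives $\mu_{t_*+1}\ge(1-CL/n)\mu_{t_*}>\underline\mu$, a contradiction. Hence $t_*=d$. □

PROOF OF THEOREM 2: Proposition 2 gives (3.2). For $k\in\mathcal R\setminus\mathcal F_t$, write $\mathbf z=\mathbf z_{k|\mathcal F_t}$ and $\mathbf m=\mathbf m_{k|\mathcal F_t}$. Lemma 1(b), (B.5) and (C2) give $\|\mathbf K^{1/2}\boldsymbol\Pi_t(\mathbf z-\mathbf m)\|^2=o(\mu_tL)$.

Apply Proposition 1 to the polynomially many vectors $\boldsymbol\Pi_0\mathbf m_{k|\mathcal S}$. Since $\|\mathbf m\|^2\le CL$,

$$\mu_t^{-1}\|\mathbf K^{1/2}\boldsymbol\Pi_t\mathbf z\|^2=\sum_{j=1}^{n-1}\min\Big(\frac{\lambda_j}{\mu_t},\frac{\mu_t}{\lambda_j}\Big)(\boldsymbol\phi_j^\top\mathbf m)^2+o(L).$$

By (A.2) and Proposition 2, the weights equal $W(j/b_t)+o(1)$ uniformly in $j$. Lemma 4 identifies the right side as $n\mathcal E_{k|\mathcal F_t}(b_t)+o_p(L)$. Dividing by $\|\boldsymbol\Pi_t\mathbf z\|^2=n\{1+o(1)\}$ and using $\omega_t^*=\{2+o(1)\}\mu_tL/n$ proves (3.3). □

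PROOF OF THEOREM 3: A selected $k\in\mathcal R$ has a statistic at least as large as the maximum in (3.2). Equation (3.3) gives the bound on its band energy, and Theorem 1(1) gives the bound on its CD.

For the second assertion, choose $|\mathcal R|$ consecutive integers $t\in[0,d-1]$ within $|\mathcal R|+1$ of $nT(b)/L$. By (C2), $b_t/b=1+o(1)$ on this window. Hence $\mathcal E_{k|\mathcal F}(b_t)=\{1+o(1)\}\mathcal E_{k|\mathcal F}(b)$.

As long as $\mathcal A\not\subseteq\mathcal F_t$, (3.4) and Theorem 2 force each step in the window to select from $\mathcal R$. After $|\mathcal R|$ such steps, $\mathcal R$ is exhausted. So $\mathcal A\subseteq\mathcal F_d$.

With independent covariates, $\mathcal E_{k|\mathcal F}=\mathcal E_{k|\varnothing}$. The third assertion then follows from the first and from the same window argument for each $k$. □

PROOF OF THEOREM 4: Put $t_\nu=\pi^{-1}\{2n/(\nu L)\}^{1/2}$, so that $n/L\ll t_\nu\ll n/\log n$. Fix $\epsilon\in(0,1)$. By (3.1) and (3.2), the largest statistic exceeds $\nu$ for all $t\le(1-\epsilon)t_\nu$. For $(1+\epsilon)t_\nu\le t\le2t_\nu$, only members of $\mathcal R$ can exceed $\nu$. Since $|\mathcal R|=o(t_\nu)$, the first assertion follows.

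For the second, let $\mathbf u^*$ be $\mathbf u_t$ with independent random signs on its entries. A bootstrap statistic equals

$$\frac{\mathbf u^{*\top}\mathbf K_t\mathbf u^*}{1-\mathbf u^{*\top}(\mathbf I-\boldsymbol\Pi_t)\mathbf u^*}.$$

Given the data, the two quadratic forms have means $\mathbf u_t^\top\mathrm{diag}(\mathbf K_t)\mathbf u_t$ and $\mathbf u_t^\top\mathrm{diag}(\mathbf I-\boldsymbol\Pi_t)\mathbf u_t$.

Apply Proposition 1 to the centered coordinate vectors. The entries of $\boldsymbol\phi_j$ have squares at most $2/n$, so (A.2) gives

$$\max_i(\mathbf K_t)_{ii}\le4\mu_t^{1/2}/n+2\eta_n^2\mu_t=o(\mu_t).$$

By Lemma 1(c) and (B.5), the two means are $o(\omega_t^*)$ and $o(1)$, respectively. Markov's inequality shows that a replicate exceeds $\omega_t^*/2$ with conditional probability at most some $\zeta_n\to0$. The cutoff therefore exceeds $\omega_t^*/2$ with conditional probability at most $2^B\zeta_n^{\alpha B}\le n^{-2}$. A union bound over $t\le d$ and (3.2) complete the proof. □

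PROOF OF THEOREM 5: In the first assertion, (C1)–(C3) hold, $\mathcal E_{k|\varnothing}(j)=\rho^2$, and $\omega_{k|\varnothing}=\rho^2/(\pi j)^2$ with $j\sim b_d$. Apply Theorem 3(3).

In the second, (3.1) gives $n\omega_{k|\varnothing}\to0$. Write the $k$th column as $\mathbf m+\boldsymbol\xi$. Given the responses, the $\xi_i$ are independent and centered, with variances $1-m^2(Y_i)$ and bounded fourth moments. By the invariance principle for their partial sums in rank order, $\boldsymbol\xi^\top\mathbf K\boldsymbol\xi$ converges in law to the integral of a squared Brownian bridge. The same holds for an inactive column.

The partial sums of $\mathbf m$ in rank order are values of $\sum_im(Y_i)\mathbf 1(Y_i\le y)$. The mean of this process is at most $n(2\omega_{k|\varnothing})^{1/2}$ in absolute value. By symmetrization and Doob's inequality, its fluctuation is uniformly $O_p(n^{1/2}\rho)$. Thus $\mathbf m^\top\mathbf K\mathbf m=O_p(n\omega_{k|\varnothing}+\rho^2)=o_p(1)$. The sample variance of the column tends to one, which proves the assertion.

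For the third, let $\mathrm{pr}_0$ make $Y$ uniform and independent of $\mathbf x$. The likelihood ratio of $\mathrm{pr}_k$ to $\mathrm{pr}_0$ is $\Lambda_k=\prod_i\{1+m(Y_i)\chi(X_{ik})\}$. Since $\|m\|_\infty\|\chi\|_\infty\to0$, a Taylor expansion shows that, under $\mathrm{pr}_k$, $\log\Lambda_k$ has mean $\{1/2+o(1)\}n\int m^2\le\{1-\epsilon+o(1)\}L$ and variance $O(L)$. By Chebyshev's inequality,

$$\mathrm{pr}_k(k\in\widehat{\mathcal A})\le o(1)+p^{1-\epsilon/2}\,\mathrm{pr}_0(k\in\widehat{\mathcal A}).$$

Averaging over $k$ gives the bound $o(1)+np^{-\epsilon/2}\to0$. □
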